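# EFFICIENT IMPORTANCE SAMPLING FOR MULTIWAY CONTINGENCY TABLES WITH TAME MARGINS

Claude

*Autonomous unpublished manuscript*

Conditional tests of log-linear models require random multiway tables with prescribed margins. Sequential importance sampling is often used to generate them, but its efficiency theory has concentrated on two-way tables. We construct a provably efficient sequential sampler in every fixed dimension and for every unsaturated hierarchical model, including the model of no three-way interaction. It applies to uniform binary tables, uniform integer tables and the hypergeometric distribution. We assume that all sides lie between $n^a$ and $n$ for a fixed $a>0$, that $n$ is large, and that the margins are *tame*: the fitted cell means are bounded away from the endpoints of their range. On a set of tables of probability at least $1-\exp(-n^c)$, the importance weights are bounded by four times the quantity being estimated. Consequently, for any $\varepsilon\ge2\exp(-n^c)$, a table can be generated within total variation distance $\varepsilon$ of the target in $(n/\varepsilon)^{O(1)}$ arithmetic operations.

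## 1. Introduction

This paper concerns the complexity of sequential importance sampling (SIS) for tables with three or more indices. The basic example is the set of arrays $x_{ijk}\in\{0,1\}$ satisfying

$$
\sum_k x_{ijk}=b_{ij+},\qquad \sum_j x_{ijk}=b_{i+k},\qquad \sum_i x_{ijk}=b_{+jk}. \tag{1}
$$

The uniform distribution on this set is the null distribution of the conditional test of no three-way interaction for binary data. For count data, the entries are nonnegative integers and the null distribution is hypergeometric.

For two-way binary tables, Blanchet (2009) turned an asymptotic enumeration formula into an approximation of the zero-variance importance sampler. Under sparsity assumptions he proved that the resulting algorithm, one of those proposed by Chen et al. (2005), has bounded relative variance. Bezáková et al. (2012) asked for an extension of his result to multiway tables. Multiway SIS procedures were developed by Chen, Dinwoodie and Sullivant (2006) and Xi, Yoshida and Haws (2013), without bounds on their complexity.

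Two-way tables can now be sampled in polynomial time for arbitrary margins [see Jerrum, Sinclair and Vigoda (2004) and Fu, Qin and Wang (2026) for binary tables, and OpenAI (2026) for integer tables]. A third index changes the problem. It is NP-complete to decide whether (1) has a solution [Irving and Jerrum (1994)], so some assumption on the margins is needed. The Markov bases of Diaconis and Sturmfels (1998) also become arbitrarily complicated [De Loera and Onn (2006)]. We know of no published polynomial-time sampler for (1) even on an $n\times n\times n$ cube with every margin equal to $n/2$.

We give such a sampler for all tame margins, in any fixed dimension and for any unsaturated hierarchical model, provided the sides are large and polynomially related. Tameness is a condition on the usual maximum likelihood fit. It allows a bounded expected count per cell, and it holds with high probability for data drawn from a model with tame cell means. The guarantee applies to each tame margin vector, not only to typical ones. The proposal is new, and we make no claim about the multiway procedures cited above.

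We follow Blanchet's principle of replacing the harmonic function in the optimal change-of-measure by an approximation. The difficulty is that even a very accurate count of tame tables does not yield a sampler. The reduction of sampling to counting [Jerrum, Valiant and Vazirani (1986)] passes through partly filled tables, and every constraint must eventually run out of free cells. At that point asymptotic approximations fail and feasibility itself is in doubt. Our construction deals with this in three ways.

1. We fill the table so that the unfilled region is always a *staircase*: a box, plus a box in an adjacent layer, plus a box in a layer adjacent to that one, and so on. We prove a local limit theorem of arbitrary polynomial accuracy for staircases, whose pieces may have very different sizes.
2. Before a piece becomes too thin, we fill it in one step. Its conditional law is close to that of a weighted table of lower dimension, which we sample by induction.
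3. The last corner of the table can still fail with a small constant probability. We therefore mix several filling orders that end in disjoint corners. Their failures are nearly independent, so almost every table is reached by at least half of the orders.

Several ingredients have antecedents. The maximum entropy representation is that of Barvinok and Hartigan (2010). They, and Kuperberg, Lovett and Peled (2017), prove Gaussian local limit theorems when the constraints are few relative to the cells, a regime that excludes (1) on a cube. Isaev and McKay (2018) and Isaev (2025) obtain non-Gaussian corrections through complex martingales and cumulants. We obtain them through a polynomial change of variables, in the spirit of Lüscher (2010), Guionnet and Shlyakhtenko (2014) and Katsevich and Katsevich (2026). Our shrinking corners resemble the vortices of iterative absorption [Glock et al. (2023)], and mixtures of proposals are standard [Owen and Zhou (2000)]. The local limit theorem serves here as a tool; our main result, Theorem 2, is the sampler.

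Section 2 formulates the problem as one of rare-event simulation. Section 3 develops the approximation and the algorithm. Section 4 recalls the relevant notions of efficiency, and Section 5 proves Theorem 2.

## 2. Multiway tables and rare-event simulation

*Notational convention.* We write $[m]=\{1,\ldots,m\}$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on parameters declared fixed and may change from line to line. An operation is an arithmetic operation, a comparison, an evaluation of $\exp$ or $\log$, or the generation of a uniform random number.

### 2.1. Margins

Let $B=[n_1]\times\cdots\times[n_d]$, and call its elements $e=(e_1,\ldots,e_d)$ *cells*. A *model* is a nonempty family $\mathcal D$ of subsets of $[d]$ that is closed under taking subsets and does not contain $[d]$. A *slice* of type $D\in\mathcal D$ is a set $\ell$ of cells obtained by fixing the coordinates in $D$. For (1), $\mathcal D$ consists of the proper subsets of $[3]$.

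For $E\subseteq B$, let $A_E$ map an array on $E$ to its sums over the slices meeting $E$. Let $V_E\subseteq\mathbb R^E$ be the span of the indicators of these slices. We omit the subscript when it is clear.

Suppose that $E$ is a *down-set*, meaning that decreasing a coordinate never leads out of $E$. Let $e|J$ agree with $e$ on $J$ and equal $1$ elsewhere, and put

$$
(\Pi\varphi)(e)=\sum_{D\in\mathcal D}\ \sum_{J\subseteq D}(-1)^{|D\setminus J|}\varphi(e|J). \tag{2}
$$

Summing instead over all $D\subseteq[d]$ would give $\varphi(e)$. The inner sum vanishes if $\varphi$ does not depend on some coordinate in $D$, or if $e_j=1$ for some $j\in D$. Hence $\Pi$ is a projection onto $V_E$, with integer entries and bounded absolute row sums. Two further consequences will be used.

- The values of $\varphi\in V_E$ on $E^\circ=\{e\in E:\{j:e_j>1\}\in\mathcal D\}$ are free coordinates. All other values are integer combinations of them.
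- For any array $y$, the array $\Pi^{\mathsf T}y$ has the same margins as $y$, and its entries are integer combinations of these margins.

### 2.2. The rare event

Fix one of three families of cell distributions: Bernoulli, Poisson, or geometric on $\{0,1,\ldots\}$. Write $\theta(p)$ for the natural parameter of the member with mean $p$. For an array $p$, let $P_p$ be the law of independent entries $X_e$ with means $p_e$, and let $w_e$ be their variances. We call $p$ *$\delta$-tame* if every $p_e$ lies in $[\delta,1-\delta]$ in the Bernoulli case, or in $[\delta,1/\delta]$ in the other two.

A *$\delta$-tame instance* consists of a $\delta$-tame array $p$ on $B$ and an integer vector

$$
b=A(p+\lambda),\qquad \|\lambda\|_1\le1.
$$

The term $\lambda$ allows for numerical error. Let $\Omega$ be the set of tables with margins $b$ and entries in the support of the family. Define

$$
u=P_p(AX=b),\qquad \pi=P_p(\,\cdot\mid AX=b).
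$$

If $\theta(p)\in V_B$, then $\pi$ is uniform on $\Omega$ in the Bernoulli and geometric cases, and $u$ is $|\Omega|$ times an explicit constant. In the Poisson case $\pi(x)\propto\prod_e1/x_e!$, the hypergeometric distribution. We allow general $p$ because our induction needs weighted tables.

We say that integer margins $b$ are *$\delta$-tame* if there is a $\delta$-tame $p^*$ with $\theta(p^*)\in V_B$ and $Ap^*=b$. This $p^*$ is the maximum likelihood fit. The ellipsoid method, applied to the concave log-likelihood, then produces a $\delta/2$-tame instance with $\theta(p)\in V_B$ in polynomial time.

### 2.3. The zero-variance sampler

Let $B=E_0\supset E_1\supset\cdots$ be the successive unfilled regions, and let $T_t=E_{t-1}\setminus E_t$. The *state* after step $t$ is the vector $b_t=A_{E_t}X$ of residual margins. Put $u_t(b')=P_p(A_{E_t}X=b')$. Under $\pi$, the conditional probability of assigning $x$ to $T_t$ is

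$$
Q_t^*(x)=\frac{P_p(x)\,u_t(b_{t-1}-Ax)}{u_{t-1}(b_{t-1})}. \tag{3}
$$

Here $x$ must leave a zero residual in each slice that misses $E_t$, and those coordinates are then dropped. The kernels (3) generate $\pi$ exactly. We shall imitate them with a computable function $v_t$ in place of $u_t$.

Write $p'\sim p$ on $E$ if $\theta(p')-\theta(p)\in V_E$. In that case $P_p(x)/P_{p'}(x)$ depends only on $A_Ex$, and it can be computed from $A_Ex$ using (2). In particular, $p$ and $p'$ give the same conditional laws.

## 3. Approximation on staircases and the sampling algorithm

A *staircase* is a down-set which, after a permutation of the axes, has the form $E=B_d\cup B_{d-1}\cup\cdots\cup B_{r_0}$, where $r_0\ge1$ and

$$
B_r=[m_{r,1}]\times\cdots\times[m_{r,r}]\times\{m_{r+1,r+1}+1\}\times\cdots\times\{m_{d,d}+1\}.
$$

We call the $B_r$ its *pieces*, and $s=\min_{r,j}m_{r,j}$ its *thickness*. The down-set property implies $m_{r-1,j}\le m_{r,j}$ for $j<r$.

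Every slice meeting $E$ contains at least $s$ cells of $E$. To see this, take a cell of $E$ in a slice of type $D$ and lower its coordinates outside $D$ to $1$. If the result lies in $B_r$, then $D\supseteq\{r+1,\ldots,d\}$. Since $D\ne[d]$, the slice contains a full line of $B_r$.

The next two results are proved at the end of this section.

**THEOREM 1.** *Fix $d,\delta,M,R$. Let $E$ be a staircase of sufficiently large thickness $s$, with $|E|\le s^M$, and let $p$ be $\delta$-tame on $E$. There is a number $\Gamma(E,p)>0$, computable in $|E|^{O(1)}$ operations, such that the following holds whenever $b=A_E(p+\lambda)$ is an integer vector and $\|\lambda\|_1\le s^{1/3}$.*

(i) *We have*
$$
P_p(A_EX=b)=\Gamma(E,p)\bigl(1+O(\|\lambda\|_1s^{-2/5}+s^{-R})\bigr).
$$

(ii) *If $T\subseteq E$ and $|T|\le s^{1/20}$, then for every $x$,*
$$
P_p(X_T=x\mid A_EX=b)\le2e^{\|x\|_1/\sqrt s}\,P_p(X_T=x).
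$$
*If also $\|x\|_1\le s^{1/20}$, the left side is at least $\frac12P_p(X_T=x)$.*

**LEMMA 1.** *Fix $d,\delta$. There is $\eta_0>0$ with the following property. Let $p$ be $\delta$-tame on a sufficiently thick staircase $E$, and let $b$ be a vector in the range of $A_E$ satisfying*

$$
|b_\ell-(A_Ep)_\ell|\le2\eta_0|\ell\cap E|\qquad\text{for every slice }\ell. \tag{4}
$$

*Then $b$ is the margin vector of a $\delta/2$-tame array equivalent to $p$. For $0<\varepsilon<1$, one can compute a $\delta/2$-tame $p'\sim p$ with $b=A_E(p'+\lambda)$ and $\|\lambda\|_1\le\varepsilon$ in $|E|^{O(1)}\log(2/\varepsilon)$ operations.*

### 3.1. The filling schedule

Fix $a\in(0,1]$ and a $\delta$-tame instance with $n^a\le n_j\le n=\max_jn_j$. Let $h_*$ be a large constant, and let $n$ be large in terms of $h_*$.

While the unfilled box has longest side $h>h_*$, we detach its last layer in a longest direction and *clear* that layer. During this operation we use the thresholds

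$$
\tau_r=\lfloor h^{a_r}\rfloor,\qquad a_d=a/2,\qquad a_{r-1}=a_r/(40d).
$$

Clearing an $r$-dimensional box, where $r<d$, is defined recursively. While the box has a side longer than $\tau_r$, detach its last layer in a longest direction and clear that layer. Then fill what remains in a single step. For $r=0$ this means filling one cell.

This defines regions $E_t$ and *batches* $T_t$, ending with the unfilled box $[h_*]^d$. We call $h$ the *scale* of the steps taken while clearing the layer. There are at most $dh^{d-1}$ steps of scale $h$, and at each of them $E_{t-1}\subseteq[h]^d$.

The sides of an $r$-dimensional piece never fall below $\tau_r$. Thus an $r$-dimensional batch $T_t$ is a cube of side $\tau_r$, and the region $E_t$ left behind is a staircase whose thickness $s_t$ satisfies

$$
s_t\ge\tau_{r+1},\qquad |T_t|\le2\tau_{r+1}^{1/40}. \tag{5}
$$

Call a state $b_t$ *regular* if

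$$
|b_{t,\ell}-(A_{E_t}p)_\ell|\le\eta_0|\ell\cap E_t|\qquad\text{for every slice }\ell .
$$

Regularity always refers to the original array $p$, and the initial state is regular. For any integer state in the range of $A_{E_t}$ satisfying the weaker condition (4), let $p_t$ be the output of Lemma 1 with $\varepsilon=n^{-d-2}$. Let $\omega_t$ be the value of $P_p/P_{p_t}$ at margins $b_t$, and define

$$
v_t(b_t)=\omega_t\,\Gamma(E_t,p_t).
$$

Since $s_t\ge\tau_1$, Theorem 1 with suitable fixed $M,R$ gives

$$
v_t(b_t)=u_t(b_t)\bigl(1+O(h^{-d-2})\bigr), \tag{6}
$$

where $h$ is the scale of step $t$, and $h=n$ when $t=0$.

### 3.2. The proposal

Consider a step from a regular state $b_{t-1}$. Write $T=T_t$ and $p'=p_{t-1}$. Let $r$ be the dimension of $T$, and let $J(T)$ be its set of fixed coordinates. The slices that meet $T$ but miss $E_t$ are exactly those meeting $T$ whose type contains $J(T)$. Let $\Omega_T$ be the set of assignments to $T$ having the required sums on these slices. There are two cases.

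- If $J(T)\notin\mathcal D$, there are no such constraints. This includes every batch consisting of one cell. Put $\mathcal G_T=\Omega_T$.
- If $J(T)\in\mathcal D$, the constraints and $p'|_T$ form a $\delta/2$-tame instance on a cube of dimension $r<d$, for the model $\{D\setminus J(T):J(T)\subseteq D\in\mathcal D\}$. Let $\mathcal G_T\subseteq\Omega_T$ be the set $\mathcal G$, defined below, of that instance.

The construction is therefore recursive in the dimension. The *admissible* assignments are

$$
\mathcal A_t=\{x\in\mathcal G_T:\|x\|_1\le\tau_{r+1}^{1/10}\}.
$$

In the second case the total of $x\in\Omega_T$ is prescribed and is $O(|T|)$, so the bound on $\|x\|_1$ is automatic. Our proposal is

$$
Q_t(x)=\frac{P_p(x)\,v_t(b_{t-1}-Ax)}{\sum_{x'\in\mathcal A_t}P_p(x')\,v_t(b_{t-1}-Ax')},\qquad x\in\mathcal A_t. \tag{7}
$$

The next lemma shows that the terms in (7) are defined and that the rest of the table has little influence on the batch.

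**LEMMA 2.** *Let $b_{t-1}$ be regular, and let $x\in\Omega_T$ satisfy $\|x\|_1\le\tau_{r+1}^{1/10}$. Then $b'=b_{t-1}-Ax$ lies in the range of $A_{E_t}$ and satisfies (4). Moreover, uniformly as $h\to\infty$, both $P_p(x)u_t(b')$ and $P_p(x)v_t(b')$ equal*

$$
(1+o(1))\,\omega_{t-1}\,\Gamma(E_t,p')\,P_{p'}(x). \tag{8}
$$

PROOF. Write $b_{t-1}=A(p'+\lambda)$ with $\|\lambda\|_1\le1$, and put $y=p'+\lambda-x$ on $T$. Then $y$ sums to zero on each slice whose type contains $J(T)$. For nonempty $J\subseteq J(T)$ and $e\in T$, let $e^J\in E_t$ be obtained by setting the coordinates in $J$ to $1$, and let $e^\emptyset=e$.

For a slice $\ell$ of type $D$, consider the function $\sum_{J\subseteq J(T)}(-1)^{|J|}1_\ell(e^J)$ on $T$. It vanishes if $D\not\supseteq J(T)$, and otherwise depends only on the coordinates in $D$. In both cases it is orthogonal to $y$. Therefore $b'=A_{E_t}(p'+\lambda')$, where

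$$
\lambda'=\lambda|_{E_t}-\sum_{\emptyset\ne J\subseteq J(T)}(-1)^{|J|}\sum_{e\in T}y_e1_{e^J}.
$$

By (5), $\|\lambda'\|_1=O(s_t^{1/10})$.

The step changes the size of a slice, and its discrepancy from the sum of $p$, by $O(s_t^{1/10})$. Every remaining slice has at least $s_t$ cells, so (4) holds. Finally,

$$
P_p(x)u_t(b')=\omega_{t-1}P_{p'}(x)\,P_{p'}(A_{E_t}X=b').
$$

Theorem 1(i) and (6) now give (8). □

Let $\kappa=\lfloor n^{a/(40(d+1))}\rfloor$. For $i\in[\kappa]$, *schedule $i$* is the schedule above after a cyclic shift of the first coordinate by $(i-1)\kappa$. Its steps of scale at most $\kappa$ take place in a cube $C_i$ of side $\kappa$. These cubes are disjoint.

Given a table $x\in\Omega$ and a schedule, call step $t$ *bad* if $b_{t-1}$ is regular and either $x_{T_t}\notin\mathcal A_t$ or $b_t$ is not regular. Define

$$
\mathcal G=\{x\in\Omega:\text{ at least half of the schedules have no bad step for }x\}.
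$$

**ALGORITHM 1.**

STEP 1. Choose one of the $\kappa$ schedules uniformly.

STEP 2. Fill its batches successively according to (7). If a state is not regular, output $L=0$ and stop.

STEP 3. Fill the final box of side $h_*$ from its exact conditional law, by enumeration. Call the resulting table $X$.

STEP 4. Let $q_i(X)$ be the probability that Steps 2 and 3 produce $X$ under schedule $i$, and let $q=\kappa^{-1}\sum_iq_i$. Output $X$ and
$$
L=\frac{P_p(X)}{q(X)}\,1(X\in\mathcal G).
$$

This describes the ideal algorithm. Section 5 shows how to draw from (7), and evaluate its denominator, to any inverse polynomial accuracy.

### 3.3. Proofs of the approximation results

Let $E$ be a staircase. A *flat* $F$ is a subset of a piece $B_r$ obtained by fixing some, possibly none or all, of the first $r$ coordinates. Write $J(F)$ for the set of all its fixed coordinates. A flat is *coarser* than $F$ if it lies in a piece of larger index, or lies in $B_r$ and has larger dimension. This divides the flats into at most $(d+1)^2$ linearly ordered classes.

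The *own slices* of $F$ are the slices meeting $F$ whose type contains $J(F)$. There are at most $2^d|F|/s$ of them, and none if $F$ is a cell. Let $V(F)\subseteq V_E$ be the span of their indicators.

The *rim* $\partial F$ consists of the cells of $E\setminus F$ that agree with $F$ on $J(F)$. Such a cell has $e_r=m_{r,r}+1$, and replacing $e_r$ by any smaller value gives a cell of $F$. Hence, within $E$, every own slice $\ell$ lies in $F\cup\partial F$, and

$$
|\partial F|\le|F|/s,\qquad |\ell\cap\partial F|\le|\ell\cap F|/s. \tag{9}
$$

Let $\|\varphi\|_F$ denote the root mean square of $|\varphi_e|$ over $F$.

**LEMMA 3.** *For every $\varphi\in V_E$ and every flat $F$, there is $\psi\in V(F)$ with*

$$
\|\varphi-\psi\|_F\le2^d\max_{F'\text{ coarser than }F}\|\varphi\|_{F'},
$$

*where an empty maximum is zero. The same holds if absolute value is replaced by distance to $2\pi\mathbb Z$.*

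PROOF. Let $F\subseteq B_r$. Choose independent $o_j$, uniform on $[m_{\max(j,r),j}]$. For $e\in F$ and $J\subseteq J(F)$, let $e^J$ be obtained by replacing $e_j$ with $o_j$ for $j\in J$. This cell lies in $B_r$ if $J\subseteq[r]$, and in $B_{\max J}$ otherwise. On $F$, put

$$
\psi(e)=\sum_{J\subseteq J(F)}(-1)^{|J|}\varphi(e^J).
$$

Write $\varphi$ as a sum of terms, each depending only on the coordinates in some $D\in\mathcal D$. The alternating sum cancels every term with $D\not\supseteq J(F)$. Thus $\psi$ is the restriction of an element of $V(F)$.

Now let $e$ be uniform on $F$ and $J\ne\emptyset$. If $J\subseteq[r]$, then $e^J$ is uniform on a coarser flat. Otherwise $\{e^J\}$ is itself a coarser flat. Minkowski's inequality gives the bound in mean square over $o$, and hence for some $o$. □

Let $W=\operatorname{diag}(w_e)$ and $\|\varphi\|_w^2=\sum_ew_e\varphi_e^2$. Let $G$ be the matrix for which $GW$ is the orthogonal projection onto $V_E$ in this norm. Then $G$ is symmetric and positive semidefinite, $GWG=G$, and $A_EWG=A_E$.

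**LEMMA 4.** *If $p$ is $\delta$-tame and $s$ is large, then for every array $y$,*

$$
\|Gy\|_\infty\le C\max_\ell\frac{|(A_Ey)_\ell|}{|\ell\cap E|}.
$$

*In particular, the absolute row sums of $G$ are at most $C$. Moreover, $|G_{ee'}|\le C/s$.*

PROOF. Let $\varphi=Gy$, and let $\eta$ be the maximum on the right. Given $F$, take $\psi$ from Lemma 3. The orthogonal analysis-of-variance decomposition on the product set $F$ gives $\psi=\sum_D\psi_D$ there. Here $J(F)\subseteq D\in\mathcal D$, the function $\psi_D$ is constant on slices of type $D$, and $\|\psi_D\|_F\le\|\psi\|_F$.

Extend each $\psi_D$ to $E$ as a combination of indicators of own slices, and redefine $\psi$ off $F$ as their sum. Since $A_EW\varphi=A_Ey$, (9) gives

$$
\Bigl|\sum_{e\in E}w_e\varphi_e\psi_e\Bigr|\le C\eta|F|\,\|\psi\|_F,
\qquad
\sum_{e\in\partial F}|\psi_e|\le\frac Cs|F|\,\|\psi\|_F .
$$

On the other hand,

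$$
\sum_{e\in F}w_e\varphi_e\psi_e\ge|F|\bigl(c\|\psi\|_F^2-C\|\varphi-\psi\|_F\|\psi\|_F\bigr).
$$

It follows that

$$
\|\varphi\|_F\le C\Bigl(\eta+\|\varphi\|_\infty/s+\max_{F'\text{ coarser}}\|\varphi\|_{F'}\Bigr).
$$

Induction over the classes of flats yields $\|\varphi\|_\infty\le C(\eta+\|\varphi\|_\infty/s)$, which proves the first assertion.

For the last assertion, let $\varphi\in V_E$ be arbitrary. A flat of positive dimension has at least $s$ cells, so $\|\varphi\|_F^2\le C\|\varphi\|_w^2/s$. For a cell, $V(F)=\{0\}$, and Lemma 3 gives the same bound by downward induction on the index of its piece. Hence

$$
G_{ee}=\sup_{0\ne\varphi\in V_E}\varphi_e^2/\|\varphi\|_w^2\le C/s.
$$

Positive semidefiniteness bounds the other entries. □

PROOF OF LEMMA 1. Use (2) to compute an array $y$ with $A_Ey=b$. For small $\varphi\in V_E$, let $p(\varphi)$ have natural parameter $\theta(p)+\varphi$, and put

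$$
S(\varphi)=\varphi+G(y-p(\varphi))=G(y-p)-G\bigl(p(\varphi)-p-W\varphi\bigr).
$$

By Lemma 4, $\|G(y-p)\|_\infty\le C_1\eta_0$ for a constant $C_1$. On the ball $\|\varphi\|_\infty\le2C_1\eta_0$, the last term has Lipschitz constant $O(\eta_0)$. For small $\eta_0$, therefore, $S$ maps this ball into itself with Lipschitz constant at most $1/2$, and $p(\varphi)$ is $\delta/2$-tame on the ball.

Moreover, $b=A_E(p(\varphi)+\lambda)$ with $\lambda=W(S(\varphi)-\varphi)$. The fixed point of $S$ gives the first assertion, and iteration from $0$ gives the second. □

PROOF OF THEOREM 1. Let $\mathbb T=V_E/(V_E\cap2\pi\mathbb Z^E)$, with Haar probability measure $d\varphi$. By Section 2.1, $\mathbb T$ is identified with $(\mathbb R/2\pi\mathbb Z)^{E^\circ}$, and $x^0=\Pi^{\mathsf T}(p+\lambda)$ is an integer array with margins $b$. Integrating the character $e^{i\varphi\cdot(X-x^0)}$ gives

$$
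P_p(A_EX=b)=\int_{\mathbb T}\Phi(\varphi)e^{-i\lambda\cdot\varphi}\,d\varphi, \tag{10}
$$

where $\Phi(z)=\prod_e\Phi_e(z_e)$ and $\Phi_e(z)=\mathbb E_p\,e^{iz(X_e-p_e)}$. We shall move the contour so that the integrand becomes almost exactly Gaussian near the origin.

*Step 1: a polynomial change of variables.* Put $\rho=s^{-1/3}$, and fix an integer $N\ge3(M+R)+3$. For a complex polynomial $g$ on $\mathbb R^E$, represent its homogeneous part of degree $j$ by a symmetric tensor $g_j$, and define

$$
[g]=s\sum_{j\ge1}\rho^j\max_e\sum_{e^{(2)},\ldots,e^{(j)}}\bigl|g_j(e,e^{(2)},\ldots,e^{(j)})\bigr| .
$$

All polynomials below have degree bounded in terms of $N$.

Take a connected multigraph with $m$ vertices and $l\in\{m-1,m\}$ edges, loops allowed, and place a polynomial $g^{(i)}$ at each vertex. For each edge, apply $\partial_e$ at one end and $\partial_{e'}$ at the other, and multiply by $G_{ee'}$. Multiply the vertex factors and sum over all these indices. The resulting polynomial $f$ satisfies

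$$
[f]\le C\rho^{\,l}\prod_{i=1}^m[g^{(i)}]. \tag{11}
$$

To prove this, it suffices to consider homogeneous polynomials. If $l=m$, bound the entry of $G$ on one edge of the cycle by $C/s$, leaving a tree. Fix one free tensor index of $f$ and root the tree at the vertex carrying it. Sum the other indices from the leaves inward, using the row-sum bound on $G$. The degree has dropped by $2l$, so the resulting factor is

$$
C\,s\cdot s^{-(l-m+1)}\rho^{-2l}s^{-m}=C\rho^{\,l}.
$$

The bound holds for each choice of the fixed index, so symmetrization preserves it.

Let $k$ be the sum of the Taylor terms of $\log\Phi$ of degrees $3$ through $N$. It is a sum of one-variable polynomials with bounded coefficients, so $[k]\le C$. Define

$$
\mathcal F(g)(\varphi)=k(\varphi+G\nabla g)-\tfrac12\nabla g\cdot G\nabla g+\sum_{m=1}^N\frac{(-1)^{m-1}}m\operatorname{tr}\bigl((G\nabla^2g)^m\bigr).
$$

The difference $\mathcal F(g)-k$ is a bounded linear combination of the expressions in (11), formed from stars, a single edge and cycles. Each has an edge and a vertex labeled $g$. Consequently,

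$$
[\mathcal F(g)-\mathcal F(g')]\le C\rho\,[g-g']\qquad\text{when }[g],[g']=O(1).
$$

Let $\mathcal Ng=\varphi\cdot\nabla g$, so that $\mathcal N$ multiplies the part of degree $j$ by $j$. Starting from zero, iterate the map

$$
g\longmapsto\mathcal N^{-1}\bigl(\mathcal F(g)-\mathcal F(g)(0)\bigr).
$$

Successive differences have size $O(1),O(\rho),O(\rho^2),\ldots$. Let $g$ be the $N$th iterate and $\gamma=\mathcal F(g)(0)$. Then $[g]\le C$ and

$$
\mathcal F(g)-\mathcal Ng=\gamma+O(|E|\rho^N)\qquad\text{for }\|\varphi\|_\infty\le\rho. \tag{12}
$$

Since the degrees are bounded, $\gamma$ is computable in $|E|^{O(1)}$ operations. On the same cube, $[g]\le C$ implies

$$
|\partial_eg|\le C\rho^2,\qquad
\sum_{e'}|\partial_e\partial_{e'}g|\le C\rho,\qquad
\sum_{e',e''}|\partial_e\partial_{e'}\partial_{e''}g|\le C. \tag{13}
$$

*Step 2: the new contour.* Choose a smooth $2\pi$-periodic function $\chi$ with $|\chi|\le\rho$, $|\chi'|\le1$, and $\chi(t)=t$ for $|t|\le\rho/2$. For $\varphi\in\mathbb R^E$, applying $\chi$ coordinatewise, put

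$$
\xi=G\nabla g(\chi(\varphi)),\qquad
H=\nabla^2g(\chi(\varphi))\operatorname{diag}(\chi'(\varphi)),\qquad
\mathcal J=\det(I+GH).
$$

By (13), $\|\xi\|_\infty\le C\rho^2$, and the absolute row sums of $GH$ are $O(\rho)$. The vector $\xi$ lies in the complexification of $V_E$, and $\mathcal J$ is the Jacobian of $z=\varphi+\xi$ on $V_E$.

The integrand in (10) is periodic and holomorphic in a fixed strip. Stokes' theorem, applied to the homotopy $\varphi+t\xi$, therefore gives

$$
P_p(A_EX=b)=\int_{\mathbb T}\Phi(z)e^{-i\lambda\cdot z}\mathcal J\,d\varphi. \tag{14}
$$

Let $\mathcal B=\{\varphi\in V_E:\|\varphi\|_\infty\le s^{-2/5}\}$. On $\mathcal B$ we have $\chi(\varphi)=\varphi$ and

$$
\sum_ew_ez_e^2=\|\varphi\|_w^2+2\mathcal Ng+\nabla g\cdot G\nabla g.
$$

Expanding $\log\Phi$ and $\log\mathcal J$, and using (12), we obtain

$$
\Phi(z)\mathcal J=\exp\bigl(-\tfrac12\|\varphi\|_w^2+\gamma+O(s^{-R})\bigr)\qquad\text{on }\mathcal B. \tag{15}
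$$

*Step 3: the rest of the contour.* Let $|t|_\circ$ be the distance from $t$ to $2\pi\mathbb Z$. In this step $\|\cdot\|_F$ is formed with this distance.

Every small exponential tilt of a tame cell law gives mass at least $c$ to both $0$ and $1$. Hence, for real $t$ and small real $y$,

$$
|\Phi_e(t+iy)|\le\exp(Cy^2-c|t|_\circ^2).
$$

For complex $\zeta=O(\rho^2)$ and a sufficiently small constant $c_1>0$, define

$$
U_e(t,\zeta)=
\begin{cases}
\log|\Phi_e(t+\zeta)|,&|t|_\circ\le\rho/2,\\
-c_1|t|_\circ^2,&|t|_\circ>\rho/2.
\end{cases}
$$

Then $U_e(t,\zeta)\ge\log|\Phi_e(t+\zeta)|$. The function $U_e$ is $C\rho$-Lipschitz in $\zeta$, and

$$
-C(|t|_\circ^2+\rho^4)\le U_e(t,\zeta)\le-c|t|_\circ^2+C\rho^4 .
$$

Put $\Psi(\varphi)=|\mathcal J|\exp\sum_eU_e(\varphi_e,\xi_e)$. Thus $\Psi\ge|\Phi(z)\mathcal J|$, with equality on $\mathcal B$.

By (13), changing one coordinate of $\varphi$ arbitrarily changes $\xi$ by $O(\rho^2)$ in $\ell^1$ norm. It changes the entries of $H$ by a total of $O(\rho)$. Along the segment joining the two matrices $H$, the entries of $(I+GH)^{-1}G$ are $O(1/s)$, so $\log|\mathcal J|$ changes by $O(\rho/s)$. Since $\rho^3=1/s$, any two points that differ only on a set $S$ satisfy

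$$
\log\frac{\Psi(\varphi')}{\Psi(\varphi)}\ge\sum_{e\in S}\bigl(c|\varphi_e|_\circ^2-C|\varphi'_e|_\circ^2\bigr)-\frac{C|S|}s. \tag{16}
$$

Let $\mu$ be the probability measure on $\mathbb T$ proportional to $\Psi$. Number the classes of flats from coarsest to finest. For a flat in class $j$, put $t_F=K^js^{-9/20}$, where $K>2^d$ is a large constant. Let $\mathcal E_F$ be the event that $\|\varphi\|_F>t_F$, while $\|\varphi\|_{F'}\le t_{F'}$ for every coarser $F'$.

If $F$ is a cell, $\mathcal E_F$ is empty by Lemma 3. Otherwise $|F|\ge s$. Condition $\mu$ on a coset of the subtorus that is the image of $V(F)$. Points of this coset differ only on $F\cup\partial F$. If the coset meets $\mathcal E_F$, Lemma 3 supplies a point $\varphi^*$ in it with $\|\varphi^*\|_F\le2^dt_F/K$.

Add to $\varphi^*$ a combination of own slice indicators with coefficients in $[-1/s,1/s]$. The points $\varphi'$ so obtained have Haar measure at least $(\pi s)^{-2^d|F|/s}$ in the coset, and satisfy $\|\varphi'\|_F\le2^d(t_F/K+1/s)$. For large $K$, (9) and (16) give

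$$
\Psi(\varphi')\ge\exp(c|F|s^{-9/10})\,\Psi(\varphi)
$$

for each such $\varphi'$ and each $\varphi\in\mathcal E_F$ in the coset. Therefore

$$
\mu(\mathcal E_F)\le\exp\bigl(-c|F|s^{-9/10}+C|F|s^{-1}\log s\bigr)\le\exp(-cs^{1/10}).
$$

There are at most $2^ds^M$ flats. Outside all the events $\mathcal E_F$, every $|\varphi_e|_\circ$ is at most $s^{-2/5}$. Let $\tilde\varphi$ be the array of these small representatives. Then $(I-\Pi)\tilde\varphi$ is small and belongs to $2\pi\mathbb Z^E$, so it vanishes and $\tilde\varphi\in\mathcal B$. We have proved

$$
\int_{\mathbb T\setminus\mathcal B}\Psi\,d\varphi\le\exp(-cs^{1/10})\int_{\mathcal B}\Psi\,d\varphi. \tag{17}
$$

*Step 4: conclusion.* Let $\Sigma$ be the matrix of $\|\varphi\|_w^2$ in the coordinates $E^\circ$, and set

$$
\Gamma(E,p)=e^{\operatorname{Re}\gamma}\det(2\pi\Sigma)^{-1/2}.
$$

The Gaussian measure in (15) has covariance $G$. By Lemma 4 it gives mass at most $\exp(-cs^{1/5})$ to the complement of $\mathcal B$. The factor $e^{-i\lambda\cdot z}$ is bounded by $2$ on the entire contour, and equals $1+O(\|\lambda\|_1s^{-2/5})$ on $\mathcal B$. Insert (15) and (17) in (14), and take absolute values. This proves (i).

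For (ii), the probability $P_p(X_T=x,A_EX=b)$ is given by (14) with $\Phi_e(z_e)$ replaced by $P_p(X_e=x_e)e^{iz_e(x_e-p_e)}$ for $e\in T$. The modulus of the new integrand is at most

$$
(1+o(1))\,P_p(X_T=x)\,e^{C\rho^2\|x\|_1}\,\Psi\,\exp\Bigl(-\sum_{e\in T}U_e\Bigr).
$$

The last factor is $1+o(1)$ on $\mathcal B$ and at most $C^{|T|}$ everywhere. Since $|T|\le s^{1/20}$, (17) and part (i) give the upper bound. If $\|x\|_1\le s^{1/20}$, the new integrand on $\mathcal B$ is $(1+o(1))P_p(X_T=x)$ times the old one. Equations (15) and (17) then give the lower bound. □

## 4. Efficiency of bounded estimators

A family of unbiased estimators $L$ of probabilities $\alpha$ is *strongly efficient* if $\mathbb EL^2/\alpha^2$ is uniformly bounded. Following Blanchet (2009), it is *exponentially efficient* if $\mathbb E\exp(tL/\alpha)$ is uniformly bounded for some $t>0$.

Both properties hold when $0\le L\le C\alpha$. Hoeffding's inequality then shows that $O(\varepsilon^{-2}\log(2/\beta))$ replications give relative error $\varepsilon$ with probability $1-\beta$.

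A pointwise bound also converts importance sampling into sampling. Suppose that $X$ is drawn from $q$, and that

$$
L=P_p(X)1(X\in\mathcal G)/q(X)\le\bar L
$$

for a known $\bar L$. Accept $X$ with probability $L/\bar L$. An accepted table has law $\pi(\cdot\mid\mathcal G)$, and the acceptance probability is $u\pi(\mathcal G)/\bar L$.

For Algorithm 1, it therefore remains to bound $L$, to show that $\pi(\mathcal G)$ is close to one, and to bound the cost of a replication.

## 5. Analysis of the sampler

We now state the main result.

**THEOREM 2.** *Fix $d\ge1$, $\delta>0$ and $a\in(0,1]$. There are constants $n_0,c,C>0$ such that the following holds for every model, each of the three cell families, and every $\delta$-tame instance with $n^a\le n_j\le n=\max_jn_j$ and $n\ge n_0$.*

(i) *The set $\Omega$ is nonempty and $\pi(\mathcal G)\ge1-\exp(-n^c)$. Membership in $\mathcal G$ can be decided in $n^C$ operations.*

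(ii) *The output of Algorithm 1 satisfies*
$$
0\le L\le4u,\qquad \mathbb EL=u\,\pi(\mathcal G).
$$
*In particular, $L$ is exponentially efficient for $u\pi(\mathcal G)$.*

(iii) *For $\varepsilon,\beta\in(0,1)$, one can sample within total variation distance $\varepsilon$ of $\pi(\cdot\mid\mathcal G)$ in $(n/\varepsilon)^C$ operations. One can also estimate $u\pi(\mathcal G)$ to relative error $\varepsilon$, with probability $1-\beta$, in $(n/\varepsilon)^C\log(2/\beta)$ operations.*

The proof is by induction on $d$. Throughout this section we assume the theorem in lower dimensions, with parameters $\delta/2$ and $a=1$. We take $h_*$ large enough for it to apply to every constrained batch. When $d=1$, all batches are unconstrained cells, so no hypothesis is needed.

The box $B$ is itself a staircase of thickness $s\ge n^a$. Theorem 1 therefore shows that $u>0$, so $\pi$ is defined. We need the following concentration estimate, whose proof is deferred to the end of the section.

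**LEMMA 5.** *For every nonempty $S\subseteq B$ and every $\eta\ge\eta_0$,*

$$
\pi\Bigl(\Bigl|\sum_{e\in S}(X_e-p_e)\Bigr|>\eta|S|\Bigr)\le C|S|\exp\bigl(-c\eta\min(|S|,n^{a/20})\bigr).
$$

It allows us to bound the probability of a bad step in terms of its scale alone.

**LEMMA 6.** *There is $c>0$, independent of $h_*$, such that if $h_*$ is large, each step of scale $h$ is bad with $\pi$-probability at most $\exp(-h^c)$.*

PROOF. There are at most $2^dh^d$ slices meeting $E_t$, and each has between $\tau_1$ and $h^d$ cells there. Lemma 5 bounds the probability that $b_t$ is not regular by $\exp(-h^c)$.

Next, if $\|X_T\|_1>\tau_{r+1}^{1/10}$, then (5) shows that the event in Lemma 5 occurs with $S=T$ and $\eta=\tau_{r+1}^{1/20}$. This also has probability at most $\exp(-h^c)$.

Finally, suppose that $b_{t-1}$ is regular and the batch is constrained. Lemma 2 applies to every $x\in\Omega_T$. By (3) and (8), the conditional law of $X_T$ is at most twice $P_{p'}(\cdot\mid\Omega_T)$. The induction hypothesis gives

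$$
\pi(X_T\notin\mathcal G_T\mid b_{t-1})\le2\exp(-\tau_r^{\,c}).
$$

Add the three bounds and decrease $c$. □

Summed over all steps, these bounds give only a small constant, because the last steps have bounded scale. The use of several schedules removes this loss.

**PROPOSITION 1.** *If $h_*$ is sufficiently large, then $\pi(\mathcal G)\ge1-\exp(-n^c)$ for all large $n$.*

PROOF. By Lemma 6, the probability that some schedule has a bad step of scale greater than $\kappa$ is at most

$$
\kappa\sum_{h>\kappa}dh^{d-1}\exp(-h^c)\le\exp(-n^{c'}).
$$

Let $\mathcal E_i$ be the event that schedule $i$ has a bad step of scale at most $\kappa$. We choose $h_*$ so that $\pi(\mathcal E_i)\le1/48$.

Whether a step is bad depends only on the entries in $E_{t-1}$. Indeed, those entries determine $b_{t-1}$, $p_{t-1}$, $\mathcal A_t$ and $b_t$. Thus $\mathcal E_i$ is an event about $X_{C_i}$ alone, and it also makes sense under the product law $P_p$. The lower bound in Theorem 1(ii) gives

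$$
P_p(\mathcal E_i)\le2\pi(\mathcal E_i)+P_p\bigl(\|X_{C_i}\|_1>s^{1/20}\bigr)\le\frac1{16}.
$$

The last inequality uses Markov's inequality and $|C_i|\le s^{1/40}$.

The cubes $C_i$ are disjoint, so the $\mathcal E_i$ are independent under $P_p$. The event $\mathcal E$ that at least half of them occur has

$$
P_p(\mathcal E)\le2^\kappa16^{-\kappa/2}=2^{-\kappa}.
$$

The union $S$ of the cubes has at most $s^{1/40}$ cells. The upper bound in Theorem 1(ii) and the Cauchy–Schwarz inequality give

$$
\pi(\mathcal E)\le2\bigl(\mathbb E_p\,e^{2\|X_S\|_1/\sqrt s}\bigr)^{1/2}P_p(\mathcal E)^{1/2}\le C2^{-\kappa/2}.
$$

A table outside these two exceptional events belongs to $\mathcal G$. □

PROOF OF THEOREM 2. Proposition 1 gives the probability bound in (i). To decide whether $x\in\mathcal G$, follow $x$ through each schedule. There are at most $\kappa n^d$ steps. Each requires a test of regularity, an application of Lemma 1, and at most one membership test in lower dimension. This proves (i).

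For (ii), suppose that schedule $i$ has no bad step for $x$. At a step of scale $h$, (6) shows that the denominator in (7) is at most $(1+Ch^{-d-2})u_{t-1}(b_{t-1})$. Comparing with (3),

$$
Q_t(x_{T_t})\ge(1-Ch^{-d-2})\,Q_t^*(x_{T_t}).
$$

Step 3 is exact. Hence, for large $h_*$,

$$
q_i(x)\ge\pi(x)\Bigl(1-\sum_{h>h_*}Cd\,h^{-3}\Bigr)\ge\frac{\pi(x)}2.
$$

It follows that $q(x)\ge\pi(x)/4$ on $\mathcal G$. Since $P_p(x)=u\pi(x)$, we obtain $L\le4u$ and $\mathbb EL=\sum_{x\in\mathcal G}P_p(x)=u\pi(\mathcal G)$.

For (iii), we first implement one step to a prescribed accuracy $\varepsilon'$. Define

$$
f_t(x)=\frac{P_p(x)\,v_t(b_{t-1}-Ax)}{\omega_{t-1}\,\Gamma(E_t,p')\,P_{p'}(x)},\qquad x\in\mathcal A_t.
$$

This function can be evaluated in polynomial time, and it lies in $[1/2,2]$ by Lemma 2. Moreover,

$$
Q_t(x)=\frac{P_{p'}(x)f_t(x)}{P_{p'}(\mathcal A_t)\,\mathbb E_{p'}(f_t\mid\mathcal A_t)}. \tag{18}
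$$

We can sample from $P_{p'}(\cdot\mid\mathcal A_t)$, and estimate $P_{p'}(\mathcal A_t)$ in relative terms, to any inverse polynomial accuracy. For a constrained batch this is the induction hypothesis. For an unconstrained batch, $P_{p'}(\mathcal A_t)\ge1/2$ by Markov's inequality, so direct sampling suffices.

Acceptance with probability $f_t(x)/2$ now generates $Q_t$, and averaging $f_t$ estimates the remaining factor in (18). Thus, in $(n/\varepsilon')^{O(1)}$ operations, we can sample $Q_t$ within distance $\varepsilon'$. At the same cost we can evaluate $Q_t(x)$ to relative error $\varepsilon'$, with failure probability $\varepsilon'$.

Step 3 takes a bounded number of operations, because a regular state on the final box has bounded total. In Step 4, $q_i(X)$ is zero if schedule $i$ has a bad step for $X$. Otherwise it is the product of the factors (18) and the probability from Step 3.

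A replication therefore uses at most $2\kappa n^d$ approximate calls. It can be coupled to an ideal replication so that, except with probability $O(\kappa n^d\varepsilon')$, the tables agree and the weights differ by a factor $1+O(\kappa n^d\varepsilon')$. Take $\varepsilon'$ to be a sufficiently small constant times $\varepsilon^3/(\kappa n^d)$.

By (6), $u/2\le v_0(b)\le2u$. We may therefore use $\bar L=8v_0(b)$ in the rejection procedure of Section 4, truncating computed acceptance probabilities at one. The ideal acceptance probability is at least $1/32$. Hence $O(\log(2/\varepsilon))$ trials give the required sampler, with failure counted in the total variation error.

By (ii), an average of $O(\varepsilon^{-2})$ computed weights estimates $u\pi(\mathcal G)$ to relative error $\varepsilon$ with probability at least $3/4$. The median of $O(\log(2/\beta))$ such averages has the required confidence. The recursion has depth at most $d$, so all costs are polynomial. □

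**COROLLARY 3.** *Fix $d,\delta,a$. Let $b$ be $\delta$-tame margins for a model on a box with $n^a\le n_j\le n=\max_jn_j$, where $n$ is sufficiently large. According to the cell family, let $\pi$ be the uniform law on binary tables, the uniform law on integer tables, or the hypergeometric law with margins $b$. For $2\exp(-n^c)\le\varepsilon<1$, one can sample within total variation distance $\varepsilon$ of $\pi$ in $(n/\varepsilon)^{O(1)}$ operations. The conditional $p$-value of any polynomial-time computable statistic can be estimated to additive error $2\varepsilon$, with probability $1-\beta$, in $(n/\varepsilon)^{O(1)}\log(2/\beta)$ operations.*

PROOF. Compute an instance as in Section 2.2, and apply Theorem 2(i) and (iii) with accuracy $\varepsilon/2$. For the second assertion, average the indicator of the tail event over independent samples. □

The hypothesis is easy to verify in two situations. By Lemma 1, it holds for any integer margins in the range of $A$ whose slice averages are all within $2\eta_0$ of one $\delta$-tame constant. By the same lemma and Chernoff's bound, it holds with probability at least $1-\exp(-n^c)$ for data drawn from a model with $\delta$-tame cell means. In both cases the margins are $\delta/2$-tame.

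The exponent in Theorem 2 grows rapidly with $d$, and $n_0$ is large. We do not claim that Algorithm 1 is competitive at the sizes arising in practice. Tameness is also used in an essential way: the construction needs the cell means to stay bounded below as the unfilled box shrinks. Sparse tables, including Latin squares, are not covered.

PROOF OF LEMMA 5. Let $m=\min(|S|,\lfloor n^{a/20}\rfloor)$, and partition $S$ into blocks of sizes between $m/2$ and $m$. If the stated deviation occurs, then some block $T$ has

$$
\Bigl|\sum_{e\in T}(X_e-p_e)\Bigr|>\eta|T|.
$$

Tame cell laws have a uniformly bounded exponential moment. Since $\eta\ge\eta_0$, Chernoff's bound gives this event $P_p$-probability at most $2\exp(-c\eta m)$. Also $\mathbb E_p\exp(2\|X_T\|_1/\sqrt s)\le C$. Theorem 1(ii) and the Cauchy–Schwarz inequality therefore bound its $\pi$-probability by $C\exp(-c\eta m/2)$. Sum over the blocks. □
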